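# A one-exchange proof of the $O(T^2)$ bound for aggregate production planning with bounded inventory and backorders

Claude

*Autonomous unpublished manuscript*

**Abstract:** Erenguc and Tufekci studied a $T$ period planning model with capacitated regular time and overtime production, time varying linear costs, and limits on inventory and backorders. They showed that a greedy procedure solves every feasible instance in $O(T^2)$ arithmetic operations. We give a short, self-contained proof of this theorem under the same assumptions. Production starts at zero and is only ever increased. A single exchange between two production sources shows that it always stays below some optimal plan. The proof needs no network flow theory, duality or dynamic programming.

**Keywords:** Aggregate scheduling, greedy algorithm, exchange argument

## Introduction

Bowman [4] formulated the scheduling of regular time and overtime production as a transportation problem. Johnson [10] showed that, without backorders, it is enough to meet the demands in chronological order, each as cheaply as possible. Veinott [14] developed procedures of this kind for convex costs by studying how optimal production responds to changes in the data. Posner and Szwarc [12] gave an $O(T^2)$ method for Bowman's model with backorders.

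Erenguc and Tufekci [5] obtained the same bound with time varying costs and limits on both inventory and backorders. Their proof passes through three reformulations, the last of which is justified in a separate report. It ends with an appeal to the negative circuit criterion for minimum cost flows [11].

Two other routes to such bounds are known. Ahuja and Hochbaum [1] apply the successive shortest path method to capacitated lot sizing with linear costs, with or without backorders. They obtain $O(T^2)$, and $O(T\log T)$ with dynamic trees. Optimality there rests on the general theory of that method, and hence on residual networks. The second route exploits the series-parallel structure of the model; see Bein, Brucker and Tamir [2], Booth and Tarjan [3], Tseng and Luo [13] and, recently, Girard [8]. In its dynamic programming form, one represents convex value functions by ordered lists of slopes, shows how the lists behave under convolution, addition and restriction, and then recovers a plan from them. The related decomposition method of Vidal, Gribel and Jaillet [15] for nested bounds rests on a monotonicity theorem proved with Kuhn–Tucker multipliers.

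In this paper we prove the theorem of [5] by comparing two production plans that differ in two coordinates. The greedy rule is not new. It is essentially the rule of [10] and [14], and [5] applies it to idle capacity where we apply it to production. Keeping a partial solution below an optimal one is also a standard device in greedy resource allocation; see [7] and [9] for that theory and [6] for the underlying exchange idea. Our contribution is the short argument that results from exchanging with the *earliest* other source in which the optimal plan exceeds the current one. This choice deals at once with both stock limits, the change of cost at zero stock, and steps of arbitrary real length. No outside result is used beyond the existence of a maximum on a compact set.

## Problem statement

We use the notation of [5]. For $t=1,\dots,T$:

- $d_t$: demand;
- $r_t,\ o_t$: regular time and overtime output, with unit costs $a_t,\ w_t$ and capacities $R_t,\ O_t\ge 0$;
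- $I_t,\ B_t$: closing inventory and backorders, with unit costs $h_t,\ b_t\ge 0$ and limits $S_t,\ \beta_t\ge 0$.

All data are real numbers, and $I_0=B_0=S_T=\beta_T=0$. The problem is

$$
\begin{aligned}
\text{(P1)}\quad \text{Minimize}\quad & \sum_{t=1}^T (a_tr_t+w_to_t+h_tI_t+b_tB_t),\\
\text{subject to}\quad & I_t-B_t=I_{t-1}-B_{t-1}+r_t+o_t-d_t,\\
& 0\le r_t\le R_t,\quad 0\le o_t\le O_t,\\
& 0\le I_t\le S_t,\quad 0\le B_t\le\beta_t,\qquad t=1,\dots,T.
\end{aligned}
$$

List the $2T$ production *sources* chronologically, and call $q=(r_1,o_1,\dots,r_T,o_T)$ a *plan*. Let $p(j)$, $c_j$ and $u_j$ be the period, unit cost and capacity of source $j$. The balance equations say that $I_t-B_t$ equals the *net stock*

$$
s_t=\sum_{p(j)\le t}q_j-\sum_{i\le t}d_i .
$$

Admissible values of $I_t$ and $B_t$ exist exactly when $-\beta_t\le s_t\le S_t$, and a cheapest choice is then

$$
I_t=\max\{s_t,0\},\qquad B_t=\max\{-s_t,0\}. \tag{1}
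$$

With $g_t(s)=\max\{h_ts,\,-b_ts\}$, the problem therefore reads

$$
\begin{aligned}
\text{(Q)}\quad \text{Minimize}\quad & Z(q)=\sum_{j=1}^{2T}c_jq_j+\sum_{t=1}^{T}g_t(s_t),\\
\text{subject to}\quad & 0\le q_j\le u_j\ \text{ for all } j,\qquad -\beta_t\le s_t\le S_t\ \text{ for all } t.
\end{aligned}
$$

The feasible set is compact, so an optimal plan exists whenever a feasible one does. Inequalities between plans are componentwise. The net stocks of plans $q^*$ and $q'$ are written $s_t^*$ and $s'_t$.

## An $O(T^2)$ algorithm for solving (P1)

The algorithm repeatedly finds the first period $\tau$ whose backlog is too large and relieves it from the cheapest available source.

For the current plan $q$, let $m_t$ be the slope of $g_t$ just to the right of $s_t$. Thus $m_t=-b_t$ if $s_t<0$, and $m_t=h_t$ otherwise. If $s_t<S_t$, let $\ell_t$ be the smallest of the *levels* $-\beta_t,\ 0,\ S_t$ that exceeds $s_t$. Since $-b_t\le h_t$,

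$$
g_t \text{ has slope at least } m_t \text{ on } [s_t,\infty), \text{ and exactly } m_t \text{ on } [s_t,\ell_t]. \tag{2}
$$

Call source $j$ *open* if $p(j)\le\tau$, $q_j<u_j$, and $s_t<S_t$ for $p(j)\le t\le\tau$. Its marginal cost of supplying period $\tau$ is

$$
\mu_j=c_j+\sum_{p(j)\le t<\tau}m_t .
$$

### The algorithm

Start with $q=0$. While $s_t<-\beta_t$ for some $t$, perform the following step.

1. Let $\tau$ be the first such period.
2. Choose an open source $j$ with the least $\mu_j$. If no source is open, stop and report failure.
3. Increase $q_j$, and with it every $s_t$ with $t\ge p(j)$, by
$$
\delta=\min\Big\{u_j-q_j,\ \min_{p(j)\le t\le\tau}(\ell_t-s_t)\Big\}>0 .
$$

When the loop ends, return $q$ together with the values (1).

We first count operations and then prove validity.

**Lemma 1.** *A step takes $O(T)$ additions, subtractions and comparisons.*

**Proof.** A forward scan finds $\tau$. A backward scan from $\tau$, which accumulates the $m_t$ and halts if it meets a period with $s_t\ge S_t$, finds the open sources and their marginal costs. Two more scans compute $\delta$ and update the net stocks. □

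**Lemma 2.** *At most $5T-2$ steps are completed.*

**Proof.** Each completed step fills a source or raises a net stock to one of its levels. Nothing ever decreases, so none of these events occurs twice. There are $2T$ sources, at most three levels for each $t<T$, and one level for $t=T$. □

The initial net stocks and the values (1) take $O(T)$ operations, so the two lemmas give:

**Theorem 1.** *The algorithm stops after $O(T^2)$ additions, subtractions and comparisons.*

**Theorem 2.** *If* (P1) *is feasible, the algorithm returns an optimal solution.*

**Proof.** We show that throughout the run

$$
q\le q^*\quad\text{for some optimal plan } q^*. \tag{3}
$$

This holds for $q=0$. Suppose it holds at the start of a step.

For any $q^*$ as in (3), say that source $k$ is *ahead* if $p(k)\le\tau$ and $q_k^*>q_k$. Such a source is open, because $q_k<q_k^*\le u_k$ and $s_t<s_t^*\le S_t$ for all $t\ge p(k)$. Some source is ahead, because $s_\tau<-\beta_\tau\le s_\tau^*$. Hence the step does not fail, and it selects some $j$ and $\delta$.

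From the compact set of optimal plans $q^*\ge q$, choose one with $q_j^*$ largest. We must show that $q_j^*\ge q_j+\delta$. Suppose not. Since $\ell_\tau=-\beta_\tau$, we have

$$
s_\tau^*-s_\tau\ \ge\ \ell_\tau-s_\tau\ \ge\ \delta\ >\ q_j^*-q_j ,
$$

so a source other than $j$ is ahead. Let $k$ be the **earliest** one. Obtain $q'$ from $q^*$ by moving

$$
\varepsilon=\min\{q_k^*-q_k,\ \ q_j+\delta-q_j^*\}>0
$$

units from source $k$ to source $j$. Then $q\le q'\le u$. Net stock changes only in the following periods, all of which precede $\tau$.

(a) *Periods with $p(k)\le t<p(j)$.* Here the stock falls by $\varepsilon$. We have $s_t'\ge s_t\ge-\beta_t$, because $q'\ge q$ and $t<\tau$. So the stock stays within its limits, and by (2) its cost falls by at least $\varepsilon m_t$.

(b) *Periods with $p(j)\le t<p(k)$.* Here the stock rises by $\varepsilon$. By the choice of $k$, the plans $q'$ and $q$ agree through period $t$ except at source $j$. Hence

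$$
s_t\le s_t^*<s_t'=s_t+(q_j'-q_j)\le s_t+\delta\le\ell_t\le S_t .
$$

So the stock stays within its limits, and by (2) its cost rises by exactly $\varepsilon m_t$.

Thus $q'$ is feasible, and

$$
Z(q')-Z(q^*)\le\varepsilon\Big(c_j-c_k+\sum_{p(j)\le t<p(k)}m_t-\sum_{p(k)\le t<p(j)}m_t\Big)=\varepsilon(\mu_j-\mu_k)\le 0,
$$

where the last inequality holds because $k$ is open. So $q'$ is an optimal plan with $q'\ge q$ and $q_j'>q_j^*$. This contradicts the choice of $q^*$ and proves (3).

By Lemma 2 the loop ends, and then $s_T\ge 0=s_T^*$. The total output of $q$ is therefore at least that of $q^*$. With (3), this forces $q=q^*$. □

Theorems 1 and 2 together are the theorem of Erenguc and Tufekci: every feasible instance of (P1) is solved by a greedy procedure in $O(T^2)$ operations.

## A numerical example

We use the four period instance of [5]. In every period $a_t=10$, $w_t=12$, $d_t=10$, $h_t=5$ and $b_t=1$. The capacities and limits are

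$$
R=(10,3,14,8),\quad O=(5,1,4,2),\quad S=(4,3,4,0),\quad \beta=(2,4,3,0).
$$

The net stocks start at $(-10,-20,-30,-40)$. Table 1 records the run.

Table 1. Steps of the algorithm

| Step | $\tau$ | Source | $\mu_j$ | $\delta$ | Net stocks after the step |
|---|---|---|---|---|---|
| 1 | 1 | $r_1$ | 10 | 8 | $(-2,-12,-22,-32)$ |
| 2 | 2 | $r_1$ | 9 | 2 | $(0,-10,-20,-30)$ |
| 3 | 2 | $r_2$ | 10 | 3 | $(0,-7,-17,-27)$ |
| 4 | 2 | $o_2$ | 12 | 1 | $(0,-6,-16,-26)$ |
| 5 | 2 | $o_1$ | 17 | 2 | $(2,-4,-14,-24)$ |
| 6 | 3 | $r_3$ | 10 | 11 | $(2,-4,-3,-13)$ |
| 7 | 4 | $r_3$ | 9 | 3 | $(2,-4,0,-10)$ |
| 8 | 4 | $r_4$ | 10 | 8 | $(2,-4,0,-2)$ |
| 9 | 4 | $o_4$ | 12 | 2 | $(2,-4,0,0)$ |

The result is $r=(10,3,14,8)$ and $o=(2,1,0,2)$, with $I_1=2$, $B_2=4$ and no other inventory or backorders. Its cost is 424, and it is the schedule reported in [5].

## Concluding remarks

The $O(T^2)$ theorem follows from a count of breakpoints and one exchange. We claim no improvement on the faster methods of [1], [3] and [13]. The gain is in the proof.

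The argument does not depend on there being two sources per period. With $n$ sources in all, it gives at most $n+3T-2$ steps of $O(n+T)$ operations each. If demands, capacities and limits are integers, then so is every $\delta$, and the optimal plan returned is integral. Feasibility need not be known in advance: by Theorem 2, an instance is infeasible exactly when the algorithm fails or returns an infeasible plan.

Finally, the proof uses no sign condition on production costs or demands. It therefore applies to the last reformulation in [5], called (P4) there. That problem has the form (Q), with idle capacities as variables, holding cost $b_t+h_t$ and backorder cost zero. On it, the procedure of [5] chooses $\tau$ and $j$ by the rule above and increases $q_j$ by at most $\delta$. Since a shorter step also preserves (3), the same exchange proves the validity of the original procedure.
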